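# The Ackermannian Complexity of Front Descent and of Pareto Front Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known complexity bounds for list-based multi-objective methods are polynomial in the inverse accuracy, but they contain a hypervolume term that smoothness and initial gap do not control. We study these methods under the usual hypotheses of nonconvex optimization: $m$ objectives with $L$-Lipschitz gradients, initially within $\Delta$ of their infima. The iterate sets of Front Descent still approach stationarity, and we characterize the possible rates. For $L$ above a constant set by the algorithm's parameters, the worst-case number of iterations with two objectives is a tower of exponentials of height proportional to $\Delta/\epsilon$. With $m$ objectives it lies at level $m$ of the Ackermann hierarchy. We then show that growth of this kind is inherent in front reconstruction. With $N=L\Delta/\epsilon$, the optimal oracle complexity of computing a front that no short step can appreciably improve is polynomial in $N$ for two objectives and doubly exponential for three. For every $m\ge4$ it lies at Ackermann level $m-2$. All lower bounds hold for coercive functions of one variable. The Ackermannian oracle bound persists for randomized algorithms, even when the Pareto front is a single point.

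## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))^\top,\qquad m\ge2,\tag{1.1}$$

with smooth, possibly nonconvex objectives. In scalar optimization, complexity is measured by the Lipschitz constant $L$ of the gradient and the initial gap $\Delta$. Bringing the squared gradient norm below $\epsilon$ takes order $L\Delta/\epsilon$ evaluations, and this is optimal [1]. The same order suffices for one approximately Pareto-stationary point of (1.1) [7]; see [16] for single-point lower bounds.

Methods that reconstruct a front maintain a list of nondominated points. For the Front Descent (FD) framework, Lapucci, Mansueto and Pucci [8] proved that all points of the list approach stationarity, with an $\mathcal O(\epsilon^{-m})$ iteration bound. Their potential function is the hypervolume, which Custódio et al. [4] had used for direct multisearch. The same tool underlies later analyses of derivative-free [10], high-order [3] and nonmonotone [11] methods. All these results assume that the relevant objective values lie in a bounded box, and the complexity bounds scale with a volume inside it. However, an exploration step may worsen some objectives, so that volume cannot be bounded in terms of $L$ and $\Delta$. The cost of building a front under the standard hypotheses has therefore remained unknown.

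We first determine this cost for FD. Compactness is not needed for convergence, and the attainable rates are exactly the summable sequences, once time is measured by an inverse Ackermann function (Theorems 4.3 and 4.4). With two objectives, the guaranteed rate is only $1/\log^*k$.

We then ask whether another algorithm could avoid such growth. Stationarity of all listed points is too weak a goal for this question, because a singleton achieves it. We require in addition that no short step from the list yields an appreciably new trade-off, and we call such a list a *local front*. Its oracle complexity is determined for every $m\ge3$ (Theorems 5.3 and 5.5).

The table summarizes the results. Here $N=L\Delta/\epsilon$, $A_2(b)$ is a tower of $b$ twos, and $A_{d+1}$ iterates $A_d$. The constant $c$ differs between upper and lower bounds. In the first row, $L$ is fixed and sufficiently large.

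| | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|
| Iterations of FD | $A_2(cN)$ | $A_3(cN)$ | $A_m(cN)$ |
| Local front, best algorithm | $\mathcal O(N^3)$ (upper bound only) | $2^{2^{cN}}$ | $A_{m-2}(cN)$ |

The proofs replace the hypervolume by Dickson's lemma [5]. Its quantitative theory is due to McAloon [13] and Figueira et al. [6]. From [6] we take the decomposition of bad sequences and the lexicographic counter. The nested transfers of Section 5.2 are modeled on the Petri nets of Mayr and Meyer [12], and univariate interpolation is a familiar source of slow examples [2]. Our contribution is to show that smooth optimization can be forced to carry out these computations, and to identify the exact levels. We know of no earlier non-elementary lower bound for front reconstruction.

Section 2 collects the background, and Section 3 bounds the length of bad sequences. Section 4 analyzes FD, Section 5 treats arbitrary algorithms, and Section 6 concludes.

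## 2. Preliminaries

### 2.1. Basic concepts and assumptions

Vector inequalities and floors are componentwise. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_j$ for the unit vectors, and $\mathbb N=\{0,1,\dots\}$. A point $y$ *weakly dominates* $x$ if $F(y)\le F(x)$, and *dominates* it if also $F(y)\ne F(x)$.

For a nonempty $I\subseteq\{1,\dots,m\}$, let $v^I(x)$ and $\theta^I(x)$ be the solution and the value of

$$\min_d\ \max_{j\in I}\nabla f_j(x)^\top d+\tfrac12\|d\|^2 .$$

The superscript is omitted when $I$ contains all indices. Put $\mathcal D(x,d)=\max_j\nabla f_j(x)^\top d$. It is standard that $-v^I(x)$ is the shortest vector in the convex hull of the gradients indexed by $I$, that $\theta^I=-\frac12\|v^I\|^2$, and that $\mathcal D(x,v(x))=-\|v(x)\|^2$. Following [8], the stationarity of a finite set is measured by $\Theta(X)=\min_{x\in X}\theta(x)$.

**Assumption 2.1.** Each $\nabla f_j$ is $L$-Lipschitz, and $f_j(x)-\inf f_j\le\Delta$ for every $j$ and every starting point $x$.

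In the upper bounds we shift the objectives so that $\inf f_j=0$. Then $\|\nabla f_j\|^2\le2Lf_j$, and the descent lemma gives

$$\sqrt{f_j(x+d)}\le\sqrt{f_j(x)}+\sqrt{L/2}\,\|d\|.\tag{2.1}$$

### 2.2. Front Descent

To *insert* a point in a list means to add it and delete the points it dominates. The method of [8] is as follows.

> **Algorithm 1 (Front Descent).** The input is a finite set $X^0$ of mutually nondominated points, parameters $\alpha_0,\Gamma_1,\Gamma_2>0$ and $\delta,\gamma\in(0,1)$, and thresholds $\sigma_k\ge0$. Stepsizes are taken from $\{\alpha_0\delta^h:h\in\mathbb N\}$.
>
> Iteration $k$ sets $\hat X=X^k$ and processes each $x\in X^k$ that is still in $\hat X$.
>
> 1. *Refinement.* If $\theta(x)\ge-\sigma_k$, set $z=x$. Otherwise take $d=v(x)$, or any $d$ with $\mathcal D(x,d)\le-\Gamma_1\|v(x)\|^2$ and $\|d\|\le\Gamma_2\|v(x)\|$. Insert $z=x+\alpha d$, with the largest stepsize satisfying $F(z)\le F(x)+\gamma\alpha\mathcal D(x,d)\mathbf 1$.
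> 2. *Exploration.* For each proper subset $I$ with $\theta^I(z)<0$, if $z$ is still in $\hat X$, insert $z+\alpha v^I(z)$. Use the largest stepsize for which no point of $\hat X$ weakly dominates the new point.
>
> The final $\hat X$ is $X^{k+1}$.

The method is well defined and its lists are mutually nondominated [8, Lemmas 5.1 and 5.2]. A point leaves only when a dominating point enters. Hence:

**(P)** Every point that has been in the list is weakly dominated by a member of each later list. In particular, it dominates no member of a later list.

We keep the ordering rule of [8, Assumption 5.14].

**Assumption 2.2.** The first point $x^k$ processed in iteration $k$ satisfies $\theta(x^k)=\Theta(X^k)$.

We write $\Gamma_-=\min\{1,\Gamma_1\}$ and $\Gamma_+=\max\{1,\Gamma_2\}$. "The parameters" always means $\alpha_0,\delta,\gamma,\Gamma_1,\Gamma_2$.

### 2.3. The Ackermann hierarchy

Let $h^{(t)}$ denote the $t$-fold iterate of $h$, and define

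$$A_0(b)=2b,\qquad A_{d+1}(b)=A_d^{(b)}(1).$$

Thus $A_1(b)=2^b$. These functions increase with $b$ and satisfy $A_{d+1}(b)\ge A_d(b)\ge2b$ and

$$A_{d+1}(b+c)=A_d^{(c)}(A_{d+1}(b)).\tag{2.2}$$

For fixed $b\ge3$, the map $d\mapsto A_d(b)$ outgrows every primitive recursive function.

A function $h$ on the positive integers has *level $d$* if $h\le A_d^{(c)}$ for some $c$. Such functions are closed under sums and composition, and for $d\ge1$ they include polynomials and exponentials. Since $b\le A_d^{(b)}(1)$,

$$h\le A_d^{(c)}\quad\Longrightarrow\quad h^{(t)}(b)\le A_{d+1}(ct+b).\tag{2.3}$$

## 3. Length of Bad Sequences

Consider vectors $u^0,u^1,\ldots\in\mathbb N^d$, each carrying one of finitely many colors. The sequence is *bad* if there are no $k<l$ of equal color with $u^k\le u^l$. For $d=0$ this means that no color is repeated. Dickson's lemma [5] states that every bad sequence is finite.

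We need a version of the length bound of [6], and we include a short proof. Let $g$ be a nondecreasing function on the positive integers with $g(b)\ge b+1$. Define

$$H_0=g,\qquad H_{d+1}(b)=H_d^{(mb)}(g(b)).$$

Each $H_d$ is nondecreasing, and $H_{d+1}(b)\ge H_d(b)\ge b+1$.

**Lemma 3.1.** *Let $u^0,\dots,u^{K-1}\in\mathbb N^d$, $d\le m$, be a bad sequence with at most $J$ colors. If $b\ge1$ and $\|u^k\|_\infty\le g^{(k)}(b)$ for all $k$, then*

$$K\le g^{(K)}(b)\le H_d^{(J)}(b).$$

*Proof.* Put $b_k=g^{(k)}(b)$. A *cell of dimension $e$* is obtained by fixing a color and $d-e$ coordinates. We maintain a family of cells covering all terms not yet read, starting with $J$ cells of dimension $d$.

When $u^k$ is read, select a cell containing it, of dimension $e$. If $e=0$, no later term lies in this cell, and we delete it. If $e\ge1$, every later term in the cell is smaller than $u^k$ in some free coordinate. We therefore replace the cell by at most $mb_k$ cells of dimension $e-1$.

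If there are $a_e$ cells of dimension $e$ before $u^k$ is read, let

$$\Phi_k=H_d^{(a_d)}\circ\dots\circ H_0^{(a_0)}(b_k).$$

We claim that $\Phi_{k+1}\le\Phi_k$. For $e=0$ equality holds. For $e\ge1$, put $a=a_0+\dots+a_{e-1}$ and $y=H_{e-1}^{(a_{e-1})}\circ\dots\circ H_0^{(a_0)}(b_k)$, so that $y\ge b_k+a$. After the replacement, the factors of index below $e$ produce at most

$$H_{e-1}^{(a+mb_k)}(g(b_k))\le H_{e-1}^{(my)}(g(y))=H_e(y).$$

One factor $H_e$ has been removed, so the claim follows. Hence $K\le b_K\le\Phi_K\le\Phi_0=H_d^{(J)}(b)$. ∎

**Lemma 3.2.**

*(a) If $g(b)=\kappa b$ with an integer $\kappa\ge2$, then $H_d$ has level $d$.*

*(b) If $g(b)=(\lceil\sqrt b\rceil+1)^2$, then for $t\ge1$*

$$H_0^{(t)}(b)=(\lceil\sqrt b\rceil+t)^2,\qquad H_1^{(t)}(b)\le\big((m+2)^2b\big)^{2^t},$$

*and $H_d$ has level $d-1$ for $d\ge2$.*

*Proof.* Part (a) follows from (2.3) by induction. In (b), the first formula is immediate. It gives $H_1(b)\le(m+2)^2b^2$, and iterating yields the second. Thus $H_2$ is at most doubly exponential and has level 1. Induction with (2.3) completes the proof. ∎

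## 4. Convergence Analysis of Front Descent

To treat all thresholds together, define the *residual* $r_k=|\Theta(X^k)|$ if $\Theta(X^k)<-\sigma_k$, and $r_k=0$ otherwise. For $\sigma_k=0$ it is simply $|\Theta(X^k)|$.

### 4.1. Convergence of the Sequence of Sets without Compactness

Assumptions 2.1 and 2.2 are in force in this subsection.

**Lemma 4.1.** *There are $\beta>0$ and an integer $\kappa\ge2$, depending only on $L$ and the parameters, such that:*

*(a) $F(x)\le\kappa^k\Delta\mathbf 1$ for all $x\in X^k$;*

*(b) if $r_k>0$, the refinement of $x^k$ inserts a point $z^k$ with $F(z^k)\le F(x^k)-\beta r_k\mathbf 1$;*

*(c) for every $r>0$, the vectors $\lfloor F(x^k)/(\beta r)\rfloor$, taken over the indices with $r_k\ge r$, form a bad sequence with one color.*

*Proof.* A step from $x$ has length at most $\alpha_0\Gamma_+\sqrt{2L\|F(x)\|_\infty}$. By (2.1), it multiplies $\|F\|_\infty$ by at most $(1+\alpha_0\Gamma_+L)^2$. Each point of $X^{k+1}$ is at most two steps from a point of $X^k$. This gives (a) with $\kappa=\lceil(1+\alpha_0\Gamma_+L)^4\rceil$.

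Refinement directions satisfy $\mathcal D(x,d)\le-\Gamma_-\|v(x)\|^2$ and $\|d\|\le\Gamma_+\|v(x)\|$. By the descent lemma, the line search test holds whenever $\alpha\le\bar\alpha:=2(1-\gamma)\Gamma_-/(L\Gamma_+^2)$. This gives (b) with $\beta=2\gamma\Gamma_-\min\{\alpha_0,\delta\bar\alpha\}$.

Finally, let $k<l$ and $r_k\ge r$. By (P), $z^k$ does not dominate $x^l$. So $f_j(x^l)\le f_j(x^k)-\beta r$ for some $j$, which proves (c). ∎

To obtain the exact rate, we follow the best value of each objective. Let

$$\mu_j(k)=\min_{x\in X^k}f_j(x),\qquad \mu(k)=\sum_j\mu_j(k).$$

These quantities are nonincreasing by (P), and $0\le\mu(k)\le m\Delta$.

**Lemma 4.2.** *There is an integer $c\ge1$, depending only on $m$, $L$ and the parameters, with the following property. Let $k_0\ge1$, $k_1=A_{m-1}^{(c)}(k_0)$ and $r\ge\Delta/k_0$. If $r_k\ge r$ for all $k_0\le k<k_1$, then $\mu(k_1)\le\mu(k_0)-\beta r$.*

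*Proof.* If $f_j(x^k)<\mu_j(k_0)$ for some $j$ and some $k$ in this window, the conclusion follows from Lemma 4.1(b). Suppose that this never happens.

Then each $x^k$ in the window has at least two objective values bounded by $\kappa^{k_0}\Delta$. Indeed, if all values except possibly the $j$-th exceeded this bound, a minimizer of $f_j$ in $X^{k_0}$ would dominate $x^k$, contrary to (P).

Put $b=\lceil1/\beta\rceil k_0\kappa^{k_0}$ and $u^k=\lfloor F(x^k)/(\beta r)\rfloor$. Two entries of $u^k$ are at most $b$, and $\|u^k\|_\infty\le\kappa^{k-k_0}b$. Use the positions and values of these two entries as a color, and delete them. By Lemma 4.1(c), the result is a bad sequence in $\mathbb N^{m-2}$ with at most $J=m^2(b+1)^2$ colors. Lemmas 3.1 and 3.2(a), together with (2.3), give

$$k_1-k_0\le H_{m-2}^{(J)}(b)\le A_{m-1}(c'J+b)$$

for a constant $c'$. The right-hand side has level $m-1$ as a function of $k_0$, and it does not involve $c$. For a sufficiently large $c$, the inequality is false for every $k_0\ge1$. ∎

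**Theorem 4.3.** *Under Assumptions 2.1 and 2.2, every run of Algorithm 1 satisfies $r_k\to0$. Moreover,*

$$\sum_{i=0}^\infty\ \min_{k\le A_m(i)}r_k\ \le\ C\Delta,\tag{4.1}$$

*where $C$ depends only on $m$, $L$ and the parameters.*

*Proof.* The first claim follows from Lemma 4.1(c) and Dickson's lemma.

Let $\bar r_i$ be the $i$-th summand. If $\bar r_{i+c}\ge2^{-i}\Delta$, apply Lemma 4.2 with $r=\bar r_{i+c}$ and $k_0=A_m(i)\ge2^i$. By (2.2), $k_1=A_m(i+c)$. Whether or not this case applies,

$$\bar r_{i+c}\le2^{-i}\Delta+\frac{\mu(A_m(i))-\mu(A_m(i+c))}{\beta}.$$

Summing gives $\sum_{i\ge c}\bar r_i\le(2+cm/\beta)\Delta$. Each of the first $c$ terms is at most $r_0\le L\Delta$. ∎

In particular, $\Theta(X^k)\to0$ if $\sigma_k\to0$, and eventually $\Theta(X^k)\ge-\sigma$ if $\sigma_k=\sigma>0$. For Lipschitz gradients, the compactness hypothesis of [8, Theorem 5.15] can thus be replaced by boundedness from below.

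### 4.2. Sharpness of the Rate

We now show that summability is the only restriction on the rate.

**Theorem 4.4.** *There are constants $L_0$ and $C_0$, depending only on the parameters, such that the following holds. Let $m\ge2$, and let $\epsilon_0\ge\epsilon_1\ge\dots>0$ be summable. Then there are a $C^\infty$ map $F:\mathbb R\to\mathbb R^m$ and a three-point set $X^0$ such that:*

*(i) Assumption 2.1 holds with $L=L_0$ and $\Delta=C_0\sum_i\epsilon_i$, and the objectives have a common global minimizer;*

*(ii) for every $i$, every run of Algorithm 1 with all thresholds below $\epsilon_i$ satisfies*

$$\Theta(X^k)\le-\epsilon_i\qquad\text{for all }k\le A_m(i).$$

*If (ii) is required for only one $i$, all objectives can be taken coercive.*

*Proof.* Replacing $F$ by $aF(\cdot/\sqrt a)$ preserves $L$, rescales the runs, and multiplies $\theta$, $\Delta$ and the thresholds by $a$. We may therefore assume that the numbers $\omega_i=2\alpha_0\Gamma_+\epsilon_i$ sum to 1.

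The run will follow a chain of points $p_k$ along which $f_1$ grows geometrically. Each $p_k$ also produces a nonstationary point $q_k$, whose objective vector encodes a counter.

*Step 1: the counter.* Define $u^k\in\mathbb N^{m-1}$ and epochs $i_k\in\mathbb N$, starting from $u^0=\mathbf 1$ and $i_0=0$.

- If $u^k\ne0$, decrease its first nonzero entry by one, reset all preceding entries to $2^{k+1}$, and keep the epoch.
- If $u^k=0$, set $u^{k+1}=2^{k+1}\mathbf 1$ and $i_{k+1}=i_k+1$.

Clearly $\|u^k\|_\infty\le2^k$. Suppose that $u_d^k=a$, and let $k'\ge k$ be the first index at which the first $d$ entries all vanish. We claim that $2^{k'}\ge A_d(a)$.

For $d=1$ we have $k'=k+a$. To pass from $d$ to $d+1$, let $t_0<\dots<t_a=k'$ be the indices in $[k,k']$ at which the first $d$ entries vanish. For $s<a$, entry $d$ is reset to $2^{t_s+1}$ after $t_s$. By induction $2^{t_{s+1}}\ge A_d(2^{t_s})$, so $2^{k'}\ge A_d^{(a)}(1)$, as claimed.

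Let $n_i$ be the last index of epoch $i$. The claim gives $2^{n_0}\ge A_{m-1}(1)$ and $2^{n_{i+1}}\ge A_{m-1}(2^{n_i})$. Hence $2^{n_i}\ge A_m(i+1)\ge2^{A_m(i)}$, and

$$i_k\le i\qquad\text{whenever }k\le A_m(i).\tag{4.2}$$

*Step 2: objective values.* Put

$$\eta_k=\omega_{i_k}\le1,\qquad p_0=\frac{2\sqrt{\alpha_0\Gamma_+}}{1-\delta},\qquad M=8+\frac{p_0^2}{\alpha_0}.$$

For $k\ge0$ define

$$Q^k=3\Big(u_1^k+1,\dots,u_{m-1}^k+1,\sum_{i\ge i_k}\omega_i\Big),\qquad R^k=Q^k-\eta_k\mathbf 1,$$

and for $k\ge1$ define

$$P_1^k=M4^k,\qquad P_j^k=Q_j^k-(2-2^{-k})\eta_k\quad(j\ge2),\qquad S^k=P^k-\mathbf e_1.$$

These vectors are nonnegative, because $Q^k\ge3\eta_k\mathbf 1$. We need two facts.

- **(a)** None of $P^k,S^k$ with $k\ne l$, and none of $Q^k,R^k$ with $k\le l$, is $\le P^l$.
- **(b)** None of $P^k,S^k$ with $k\ge1$, and none of $Q^k,R^k$ with $k<l$, is $\le Q^l$.

First let $k<l$, and let $j$ be the last coordinate in which $Q^k$ and $Q^l$ differ. The counter rules give $Q_j^l\le Q_j^k-3\eta_k$. If $j\ge2$, all vectors of index $k$ exceed those of index $l$ in coordinate $j$, proving both facts. If $j=1$, then $\eta_l=\eta_k$ and $Q_2^l=Q_2^k$. Coordinate 2 then proves (a), and coordinate 1 proves (b), since $Q_1^k\le6\cdot2^k<M4^k-1$.

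Now let $k\ge l$. Fact (b) follows from $Q_1^l\le6\cdot2^k<M4^k-1$. Fact (a) follows from coordinate 1 if $k>l$, and from coordinate 2 if $k=l$.

*Step 3: the function.* Let $\lambda_k=\sqrt{2\epsilon_{i_k}}$, so that $\eta_k=\alpha_0\Gamma_+\lambda_k^2$. Define

$$p_k=2^kp_0,\quad s_k=(1+\delta^2)p_k,\quad q_k=(1+\delta)p_k,\quad Z_k=q_k+\alpha_0\lambda_k[\Gamma_-,\Gamma_+].$$

Since $\alpha_0\Gamma_+\lambda_k\le(1-\delta)p_0/2$, these sites occur in the order

$$p_0<q_0<Z_0<p_1<s_1<q_1<Z_1<p_2<\cdots.$$

Prescribe the following data.

| Site | $p_0$ | $p_k$, $k\ge1$ | $s_k$, $k\ge1$ | $q_k$ | $Z_k$ |
|---|---|---|---|---|---|
| $F$ | $0$ | $P^k$ | $S^k$ | $Q^k$ | $R^k$ |
| $F'$ | $0$ | $-(p_k/\alpha_0)\mathbf e_1$ | $0$ | $-\lambda_k\mathbf 1$ | $0$ |

Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. On a gap $[a,b]$ between consecutive sites, let $\ell_a,\ell_b$ be the prescribed tangent lines, and set

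$$F(x)=\ell_a(x)+\varphi\Big(\frac{x-a}{b-a}\Big)\big(\ell_b(x)-\ell_a(x)\big).$$

For $x\le p_0$, set $F(x)=\psi(p_0-x)\mathbf 1$, where $\psi(t)=t\varphi(t)$. Then $F$ is $C^\infty$, and on each gap

$$|f_j''|\le C_\varphi\left(\frac{|f_j(b)-f_j(a)|}{(b-a)^2}+\frac{|f_j'(a)|+|f_j'(b)|}{b-a}\right).$$

The gap starting at $q_k$ has length $\alpha_0\Gamma_-\lambda_k$, value change $\alpha_0\Gamma_+\lambda_k^2$, and end slopes of size at most $\lambda_k$. The other gaps in $[p_k,p_{k+1}]$ have length at least a constant times $2^k$, end values $\mathcal O(4^k)$ and end slopes $\mathcal O(2^k)$. Thus $|f_j''|\le L_0$, with $L_0$ depending only on the parameters.

Both tangent lines are nonnegative on every gap. For $\ell_b$, this holds because $F'(b)\le0$. The line $\ell_a$ is constant unless $a=p_k$ with $k\ge1$, or $a=q_k$. In the first case only its first coordinate falls, by at most $p_k^2/\alpha_0\le M4^k$. In the second case each coordinate falls by at most $\eta_k$. Hence $F\ge0=F(p_0)$.

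Take $X^0=\{q_0,p_1,p_2\}$. It is mutually nondominated by (a) and (b), and its objective values are at most $16M$. This proves (i) with $C_0=32M\alpha_0\Gamma_+$.

*Step 4: the run.* We prove the following by induction for $k\le A_m(i)$.

> $X^k$ contains $q_k,p_{k+1},p_{k+2}$. Its other members are among $p_k$ (if $k\ge1$), the points $s_l$ with $1\le l<k$, and the points of $Z_l$ with $l<k$.

This holds for $k=0$. During iteration $k$, suppose that the only new points so far are among $p_{k+3}$, $q_{k+1}$, $s_k$ and the points of $Z_k$. By (a) and (b), none of $p_{k+1},p_{k+2},p_{k+3},q_{k+1}$ is weakly dominated by a different member of the list. We examine the next point to be processed.

At a point $s_l$ or a point of $Z_l$, all derivatives vanish and nothing happens.

At $q_k$ we have $v=\lambda_k$, and $\theta=-\epsilon_{i_k}<-\sigma_k$ by (4.2). Every admissible direction lies in $\lambda_k[\Gamma_-,\Gamma_+]$, so the first trial point lies in $Z_k$. It is accepted, since $\eta_k\ge\gamma\alpha_0\lambda_kd$. It removes $q_k$ and starts no exploration.

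At a point $p_l$ we have $\theta=0$, and $\theta^I<0$ only for $I=\{1\}$. The trial points are $(1+\delta^h)p_l$. The first three are $p_{l+1}$, $q_l$ and $s_l$.

- From $p_{k+2}$, the first trial $p_{k+3}$ is accepted.
- From $p_{k+1}$, the first trial is already in the list. The second, $q_{k+1}$, is accepted.
- From $p_k$, if it is still present, the first two trials are rejected by (P). The third, $s_k$, dominates $p_k$. No list member can weakly dominate $s_k$, since it would dominate $p_k$. So $s_k$ is accepted and removes $p_k$.

No other new points arise, and the induction is complete for every processing order. Therefore $\Theta(X^k)=-\epsilon_{i_k}$, and (ii) follows from (4.2).

For the last assertion, let $z$ be the right endpoint of $Z_{A_m(i)+3}$. Redefine $F(x)=F(z)+\psi(x-z)\mathbf 1$ for $x\ge z$. The iterations under consideration are unaffected. ∎

**Corollary 4.5.** *Fix $m\ge2$, the parameters and $L\ge L_0$, and let $\sigma_k\le\epsilon$ for all $k$. Let $K$ be the worst case, under Assumptions 2.1 and 2.2, of the first index with $\Theta(X^k)\ge-\epsilon$. If $\Delta\ge4C_0\epsilon$, then*

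$$A_m\Big(\Big\lfloor\frac{\Delta}{2C_0\epsilon}\Big\rfloor-2\Big)\ <\ K\ \le\ A_m\Big(\Big\lfloor\frac{C\Delta}{\epsilon}\Big\rfloor\Big).$$

*The lower bound holds for coercive objectives of one variable.*

*Proof.* If $\Theta(X^k)<-\epsilon$ for all $k\le A_m(i)$, then (4.1) gives $(i+1)\epsilon\le C\Delta$. This proves the upper bound.

For the lower bound, let $i=\lfloor\Delta/(2C_0\epsilon)\rfloor-2$. Apply Theorem 4.4 with $\epsilon_0=\dots=\epsilon_i=2\epsilon$, halving the terms thereafter. Their sum is $2\epsilon(i+2)\le\Delta/C_0$. ∎

**Remark 4.6.** Let $m=2$ and $\sigma_k=0$, and let $\log^*k$ be the least $i$ with $A_2(i)\ge k$. Every run satisfies $\min_{l\le k}|\Theta(X^l)|\le C\Delta/\log^*k$ for $k\ge2$. Taking $\epsilon_i=(i+1)^{-2}$ gives one fixed problem on which $|\Theta(X^k)|\ge(1+\log^*k)^{-2}$ for all $k$.

**Remark 4.7.** The coercive examples satisfy the hypotheses of [8, Theorem 5.19]. They are consistent with its polynomial bound because their hypervolume constant is enormous. Theorem 4.4 covers every safeguarded direction, including Newton and Barzilai–Borwein directions. It does use an initial stepsize that is long relative to $1/L$. The lower bounds of the next section make no assumption on the algorithm.

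## 5. Complexity Analysis for Arbitrary Algorithms

We now allow any method that starts from a point $x_0$, knows $L,\Delta,\epsilon$, and calls an oracle returning $F(x)$ and its Jacobian $J_F(x)$. The goal is a continuous, approximate version of the Pareto local optimum sets of Paquete, Schiavinotto and Stützle [15].

**Definition 5.1.** A finite nonempty set $X$ of mutually nondominated points is an *$\epsilon$-local front* if, for every $x\in X$ and every $\|d\|\le\sqrt\epsilon/L$, some $y\in X$ satisfies

$$F(y)\le F(x+d)+\frac{2\epsilon}{L}\mathbf 1 .$$

**Remark 5.2.** An $\epsilon$-local front satisfies $\Theta(X)\ge-\frac{25}{8}\epsilon$. Otherwise, a step of length $\sqrt\epsilon/L$ along some $v(x)$ would lower all objectives by more than $2\epsilon/L$, and $y$ would dominate $x$. For one objective, conversely, $\|\nabla f(x)\|^2\le\epsilon$ makes $\{x\}$ an $\epsilon$-local front. The notion thus extends ordinary approximate stationarity.

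It is also a weak requirement for a front. Every finite nondominated set approximating the Pareto front within additive error $2\epsilon/L$ meets it (cf. [14]). If a nondominated set fails it, one short step adds at least $(2\epsilon/L)^m$ to its hypervolume, for any sufficiently remote reference point.

Replacing $F$ by $(L/\epsilon)F(\sqrt\epsilon\,\cdot/L)$, we may assume $L=\epsilon=1$. The initial gap becomes $N=L\Delta/\epsilon$. We use this normalization from now on.

### 5.1. A Completion Algorithm

The following method combines Pareto local search [15] with a dominance margin, as in [9].

> **Algorithm 2 (Front Completion).** Evaluate $x_0$ and set $X=\{x_0\}$. While there are $x\in X$ and $\|d\|\le1$ such that no $y\in X$ satisfies
> $$F(y)\le F(x)+J_F(x)d+\tfrac32\mathbf 1,$$
> evaluate $x+d$ and insert it in $X$.

The test needs no oracle calls. It reduces to finitely many convex feasibility problems, one for each $x$ and each assignment of a violated coordinate to every $y$.

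**Theorem 5.3.** *Let Assumption 2.1 hold with $N\ge1$. Algorithm 2 returns an $\epsilon$-local front, and its number of oracle calls is at most*

$$CN^3\quad(m=2),\qquad 2^{2^{CN}}\quad(m=3),\qquad A_{m-2}(\lceil CN\rceil)\quad(m\ge4),$$

*where $C$ depends only on $m$.*

*Proof.* Round $N$ up to an integer, and let $x^0,x^1,\dots$ be the evaluated points. The linearization error is at most $\frac12$. So, on termination, $X$ is a local front. Moreover, a new point beats each list member by more than 1 in some objective. Property (P) holds for this algorithm too, hence

$$\text{for }k<l\text{ there is }j\text{ with }f_j(x^l)<f_j(x^k)-1.\tag{5.1}$$

The vectors $u^k=\lfloor F(x^k)\rfloor$ form a bad sequence, and the algorithm terminates.

We next bound the objective values by looking only at records. Put $\nu_k=\|F(x^k)\|_\infty^{1/2}$ and $a=\lceil\sqrt N\rceil+1$. Let $k(t)$ be the first index with $\nu_{k(t)}\ge a+t$, and suppose it exists exactly for $t=0,\dots,K-1$. By (2.1),

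$$a+t\le\nu_{k(t)}<a+t+1,$$

so these indices are strictly increasing.

At the point $x^{k(t)}$, let $j$ index a largest objective value. By (5.1), applied to $x^0$ and $x^{k(t)}$, another coordinate $j'$ has value below $N$. Give $u^{k(t)}$ the color $(j,j',u_{j'}^{k(t)})$ and delete coordinates $j$ and $j'$. Within one color, coordinate $j$ is nondecreasing and coordinate $j'$ is constant. The remaining vectors therefore form a bad sequence in $\mathbb N^{m-2}$, with at most $m^2N$ colors.

Take $g$ from Lemma 3.2(b) and $b=(a+1)^2$. The $t$-th vector has norm at most $(a+t+1)^2=g^{(t)}(b)$. By Lemma 3.1, all evaluated objective values are below

$$(a+K)^2\le g^{(K)}(b)\le U:=H_{m-2}^{(m^2N)}(b).$$

The $u^k$ are distinct, and each one after the first has an entry below $N$. Their number is thus at most $1+mNU^{m-1}$.

By Lemma 3.2(b) and (2.3), $U$ is $\mathcal O(N^2)$ for $m=2$, at most $2^{2^{\mathcal O(N)}}$ for $m=3$, and at most $A_{m-2}(\mathcal O(N))$ for $m\ge4$. In the last two cases, passing from $U$ to $1+mNU^{m-1}$ only changes the constant. ∎

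### 5.2. Matching Lower Bounds

Let $m\ge3$. We construct a curve $w:\mathbb R\to\mathbb R_+^m$ that every local front must follow to its end.

A *move* is a time interval, with integer or infinite endpoints, on which one coordinate, the *source*, has slope at most $-1$. At most one other coordinate, the *target*, may increase. All remaining coordinates are nonincreasing. We impose the following rule.

**(R)** A move adjacent to a move with target $j$ has source greater than $j$.

The curve is smoothed by setting $W(t)=\int_0^1w(t+r)\,dr$.

**Lemma 5.4.** *Let $w$ be continuous and piecewise smooth, and let $(-\infty,E]$ be partitioned into moves satisfying (R). For all $s<t\le E-1$ there is $j$ with*

$$W_j(t)\le W_j(s)-\tfrac12\min\{1,t-s\}.$$

*Proof.* Put $\tau=\min\{1,t-s\}$. By Fubini's theorem,

$$W(s)-W(t)=-\int_s^{t+1}w'(r)\Lambda(r)\,dr,\qquad\Lambda(r)=\min\{r-s,\ \tau,\ t+1-r\}.$$

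The kernel $\Lambda$ is concave on $[s,t+1]$ and has total mass $t-s$. Its mass on a unit subinterval is smallest at either end, where it equals $\tau-\tau^2/2\ge\tau/2$.

Among the moves meeting $(s,t+1)$, call *heavy* those of mass at least $\tau/2$. All except possibly the first and the last are heavy. If there are at most two moves, at least one is heavy. So the heavy moves form a nonempty consecutive block, and any other move under consideration is adjacent to this block.

Let $j$ be the largest source of a heavy move. Suppose a move meeting $(s,t+1)$ has target $j$. Its source is not $j$, so it is not the only heavy move, and therefore it has a heavy neighbor. By (R), that neighbor has source greater than $j$, a contradiction.

Thus $w_j$ is nonincreasing on $[s,t+1]$, and it has slope at most $-1$ on a set of mass at least $\tau/2$. ∎

**Theorem 5.5.** *There is $c>0$ such that the following hold for every $m\ge3$ and all sufficiently large $N$. All problems involved satisfy Assumption 2.1, have $n=1$, and have coercive objectives.*

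*(i) There is a problem for which every $\epsilon$-local front has at least $2^{2^{cN}}$ points if $m=3$, and at least $A_{m-2}(\lfloor cN\rfloor)$ points if $m\ge4$.*

*(ii) There is a finite family of problems, each with a single-point Pareto front, with the following property. Any randomized algorithm that finds an $\epsilon$-local front with probability at least $\frac12$ on each of them needs, in the worst case, at least $2^{cN}$ oracle calls if $m=3$, and at least $A_{m-2}(\lfloor cN\rfloor)$ calls if $m\ge4$.*

*Proof.* Let $B$ be the largest even integer with $170(B+2)\le N$.

*Step 1: amplifying the gap.* Write $(i;h)$ for the move of duration $h$ in which $w_i$ falls at unit speed and nothing else changes. In the move $(i\to j;h)$, in addition, $w_j$ rises by $h^2$. It follows the profile $h^2(3r^2-2r^3)$, where $r\in[0,1]$ is the elapsed fraction of the move. This profile has zero slope at both ends, and its second time derivative is bounded by 6.

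For $2\le d\le m$ and even $b\ge2$, we define a sequence of moves $\Pi_d(b)$. It starts from $w_1=\dots=w_{d-1}=0$ and $w_d\ge b$. Its net effect is to subtract $b$ from $w_d$ and to put an even number $G_d(b)\ge4$ in $w_1$.

Let $\Pi_2(b)=(2\to1;b)$. The sequence $\Pi_{d+1}(b)$ begins with $(d+1\to1;2)$ and continues with $b/2-1$ rounds of

$$(d+1;1),\qquad(1\to d;a),\qquad(d+1;1),\qquad\Pi_d(a^2),$$

where $a$ is the value of $w_1$ at the start of the round. All coordinates remain nonnegative.

Rule (R) holds. A move with target $d\ge2$ lies between two moves with source $d+1$. The moves with source 1 have neighbors without a target, so they are never adjacent to a move with target 1.

We have $G_2(b)=b^2$, and $G_{d+1}(b)$ is obtained from 4 by $b/2-1$ applications of $a\mapsto G_d(a^2)$. Consequently

$$G_3(b)=2^{2^{b-1}},\qquad G_d(b)\ge A_{d-2}(b/2)\quad(d\ge3).\tag{5.2}$$

The inequality follows by induction, using $G_d(a^2)\ge A_{d-2}(a)$ and $4\ge A_{d-2}(1)$.

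For $t\le0$, set $w(t)=(B+2)\mathbf e_m+|t|\mathbf 1$, regarded as a move with source $m$ and no target. Continue with $\Pi_m(B)$ and then $(m;2)$. This ends at an integer time $T$, with

$$w(T)=G\mathbf e_1,\qquad G:=G_m(B).$$

*Step 2: two endings.* In *ending A*, put $E=T+G$ and

$$w(T+r)=(G-r)\mathbf e_1+r\mathbf e_2\qquad(0\le r\le G).$$

After $E$, all coordinates rise at unit speed. The interval $[T,E]$ is a move with source 1 and target 2. Rule (R) holds because $m\ge3$.

For *ending B*, put $D=\lfloor\log_4G\rfloor$ and $I_0=[T+G+1-4^D,\ T+G+1]$. For $i<D$, choose $I_{i+1}$ to be the second or the third quarter of $I_i$. Write $I_D=[E,E+1]$. The $2^D$ choices give distinct integers $E$.

Let $V(T)=G$, and let $V=4^{D-i}-1$ at both endpoints of each $I_i$. Interpolate linearly, and continue with slope 1 to the right of $I_0$. The slopes of $V$ lie in $[-3,-1]$ before $E$ and in $[1,3]$ after $E+1$, while $V=0$ on $I_D$. Set

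$$w=V\mathbf e_1\ \text{ on }[T,E],\qquad w=V\mathbf 1\ \text{ on }[E,\infty).$$

Here $[T,E]$ is a move with source 1 and no target, and (R) holds. Since $W\ge0=W(E)$, the Pareto front is a single point.

In both endings, $|w_j''|\le6$ between integers, and $w_j'$ jumps by at most 3 at integers. Hence $|W_j''(t)|=|w_j'(t+1)-w_j'(t)|\le9$ almost everywhere. Define

$$F(x)=170\,W(x/40),\qquad x_0=0.$$

The objectives are nonnegative and coercive. Their derivatives are 1-Lipschitz, because $9\cdot170<40^2$, and $F(0)\le170(B+2)\mathbf 1\le N\mathbf 1$.

*Step 3: every local front reaches the end.* In the variable $t=x/40$, a local front $X$ has the following property.

$$\text{For }t\in X\text{ and }|t'-t|\le\tfrac1{40},\text{ some }s\in X\text{ has }W(s)\le W(t')+\tfrac1{85}\mathbf 1.\tag{5.3}$$

Let $\bar t=\max X$. Suppose $t'=\bar t+\frac1{40}\le E-1$. By Lemma 5.4, $t'$ beats each $s\in X$ by at least $\frac1{80}$ in some coordinate, contradicting (5.3).

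On the other side, all coordinates of $W$ have slope at least 1 beyond $E$ in ending A, and beyond $E+1$ in ending B. If $t'=\bar t-\frac1{40}$ lay in that region, the point $s$ from (5.3) would dominate $\bar t$. Therefore

$$|\bar t-E|<2,\qquad\text{and in ending A also}\quad\bar t-\tfrac1{40}<E.\tag{5.4}$$

*Step 4: proof of (i).* Use ending A. Take any $t\in X$ with $t\ge T+2$. Put $t'=t-\frac1{40}\in[T+1,E]$, and let $s$ be given by (5.3).

- Since $W_2$ has slope 1 on $[T,\infty)$, we have $s<t$.
- Since $W_m(t')\le\frac12$ and $W_m\ge1$ on $(-\infty,T-2]$, we have $s>T-2$.
- The function $w_1$ is nonincreasing on $[T-2,E]$. If $s\le t'-2$, then $W_1(s)\ge w_1(t'-1)=E-t'+1$, whereas $W_1(t')\le E-t'+\frac12$. This contradicts (5.3).

Thus $t-3<s<t$. Starting from $\bar t>T+G-2$ and repeating the argument, we obtain $|X|\ge(G-4)/3$. Now (5.2) gives (i).

*Step 5: proof of (ii).* Use the $2^D$ problems of ending B. At a fixed time $z$, the vector $w(z)$ takes at most $2D+1$ values over this family. Outside the interior of $I_0$ it is fixed. Otherwise, let $i$ be the largest index such that $z$ is interior to $I_i$. Then $z$ and $i$ determine $I_i$. If $i<D$, the two choices of $I_{i+1}$ leave two possible values, and if $i=D$ the value is zero.

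The curves agree before $T$ and are affine between consecutive integers afterwards. So the oracle's answer at a given point is determined by the values of $w$ at three given integers. There are at most $(2D+1)^3$ possible answers.

Fix the random choices of an algorithm making at most $q$ calls. It has at most $(2D+1)^{3q}$ possible outputs on the family. By (5.4), each output is a local front for at most four of the problems. Averaging over the random choices, success probability $\frac12$ requires $4(2D+1)^{3q}\ge2^{D-1}$. That is,

$$q\ge\frac{D-3}{3\log_2(2D+1)}.$$

For $m=3$ we have $D=2^{B-2}$, which gives the exponential bound. For $m\ge4$ and large $N$, (5.2) and (2.2) give

$$q\ge\log_2\log_2G\ge A_{m-2}(B/2-2).$$

This proves (ii). ∎

**Remark 5.6.** For $m\ge4$, part (ii) matches Theorem 5.3 up to the constant multiplying $N$, even if the returned points need not be evaluated. A one-point answer exists in that family, so the cost is not due to the size of the output. For $m=3$, part (i) gives the matching bound for algorithms that evaluate the points they return, as list-based methods do.

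## 6. Conclusions

Under Lipschitz gradients and a bounded initial gap, Front Descent converges without compactness, but its worst-case complexity lies at level $m$ of the Ackermann hierarchy. The problem of computing a local front changes character between two and three objectives, and it is non-elementary from four onward.

The cause is the repeated exchange of a small gain in one objective for a large loss in another. Discarding trial points outside a prescribed box in objective space restores the polynomial hypervolume bound. Theorem 5.5 shows that, for $m\ge3$, any safeguard achieving polynomial cost in $L\Delta/\epsilon$ must sometimes give up local completeness.

Two questions remain open: whether the cubic bound for bi-objective local fronts is sharp, and what the exact complexity of Front Descent is when $\alpha_0L$ is small.
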